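\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Existence Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}}

\begin{document}

\begin{frontmatter}

\title{Ranking-Preserving Profile Matching: A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In filter-based profile matching a profile is an upward closed set of concepts in a finite lattice, and a matching measure reports the weighted share of the requested concepts that a given profile contains. The main theorem of Martinez Gil, Paoletti, R\'acz, Sali and Schewe asserts that the rankings of any expert who obeys eight plausibility constraints are preserved by some matching measure. This statement is false, so it has no proof at full strength. It fails on every finite lattice containing two mutually incomparable two-element chains, the smallest of which has six elements. We give a short proof of a corrected statement: for an expert who obeys the eight constraints, a ranking-preserving measure exists if and only if a cancellation constraint of the kind introduced by Kraft, Pratt and Seidenberg holds as well. The additional constraint is superfluous on lattices with at most five elements. In general it cannot be restricted to a number of comparisons that is independent of the lattice.
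\end{abstract}

\end{frontmatter}

\section{Introduction}

The skills of an applicant and the requirements of a job can both be described by sets of concepts. As special skills such as ``Java'' entail general ones such as ``programming'', these sets are upward closed in a hierarchy. Martinez Gil, Paoletti, R\'acz, Sali and Schewe \cite{mprss} base a theory of matching on this observation. Each concept receives a weight, and an applicant is assessed by the fraction of the requested weight that he or she covers.

This raises the question whether weights can be found that reproduce the rankings of a human expert. According to the main theorem \cite[Theorem 4.5]{mprss} they always can, provided that the expert obeys eight plausibility constraints. The argument given there extends the rankings to an order on formal sums, applies Fourier--Motzkin elimination, and then rearranges multisets of inequalities into a cycle.

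However, suppose that the expert values a Romance language above programming, and the further specialisation to Italian above the further specialisation to Java, but prefers programming with Java to a Romance language with Italian. No weights express these three judgements, since the first two add up to the opposite of the third. We will see that such an expert can obey all eight constraints.

\subsection{Our Contribution}

Our aim was a simpler proof of \cite[Theorem 4.5]{mprss} as stated. This aim cannot be met. Our first main result, Theorem \ref{thm-false}, refutes the statement on every finite lattice with two mutually incomparable two-element chains.

Our second main result, Theorem \ref{thm-correct}, obtains the original conclusion on all finite lattices from one additional constraint. This constraint is also necessary, so no weaker addition would suffice. The proof reduces all rankings to a single one and takes as weights the point of a polytope nearest to the origin. It needs no extension of orders, no elimination of variables and no result of \cite{mprss}.

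We further show that the original statement is true for lattices with at most five elements (Theorem \ref{thm-small}), and that the additional constraint cannot be cut off at a fixed length (Theorem \ref{thm-long}). The results of \cite{mprss} on queries and on fuzzy and probabilistic matching are not examined here.

\subsection{Related Work}

The model is that of \cite{mprss}, and its fuzzy variant is developed further in \cite{rss}. All statements and numbers quoted from \cite{mprss} refer to the arXiv version. We are not aware of an earlier correction of its main theorem.

The underlying obstacle is classical. In comparative probability, de Finetti asked whether a monotone ordering of the subsets of a finite set is induced by weights whenever it is invariant under adding new elements to both sides. Kraft, Pratt and Seidenberg \cite{kps} gave a counterexample on five elements and characterised the representable orderings by cancellation conditions. Scott \cite{scott} derived such characterisations from the separation of convex sets. Theorem \ref{thm-correct} adapts their criterion to filters, and its geometric step is the standard nearest-point proof of Gordan's alternative \cite{gordan}. Neither idea is ours. Our term ``trade'' abbreviates the ``trading transform'' used, for instance, in \cite{css}.

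In additive conjoint measurement \cite{lt,klst} it is well known that a monotone ordering of a $3\times3$ grid may violate double cancellation, and that cancellation conditions of bounded order do not suffice for all finite products. See \cite{fishburn} for a survey and \cite{ng} for recent work. The three judgements above are this $3\times3$ pattern, and Theorem \ref{thm-long} is a counterpart of the second fact. What we add is the passage from such orderings to matchings that satisfy all eight constraints, the short reduction in the opposite direction, and the size of the smallest counterexample.

\subsection{Organisation of the Article}

Section \ref{sec:matching} recalls the definitions and the statement in question. Section \ref{sec:false} constructs the counterexamples and identifies the steps of the original argument that fail. Section \ref{sec:correct} proves the corrected theorem and its two complements. Section \ref{sec:end} concludes with a summary and an open question.

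\section{Matching Measures and Plausibility Constraints}\label{sec:matching}

In this section we collect the notions of \cite{mprss} that we need. Throughout, $(\cL,\le)$ is a finite lattice with top $\top$ and bottom $\bot$, whose elements are called {\em concepts}. As in \cite[Definition 3.1]{mprss}, a {\em filter} is any non-empty upward closed subset of $\cL$; closure under meets is not required. The set $\FF$ of filters is closed under intersection and has least element $\{\top\}$.

\begin{definition}
Let $w$ assign non-negative weights to the concepts, with $w(\top)>0$, and write $w(S)=\sum_{C\in S}w(C)$. The {\em matching measure} defined by $w$ is
\[ \mu(\cF,\cG)=\frac{w(\cF\cap\cG)}{w(\cG)} \qquad (\cF,\cG\in\FF). \]
\end{definition}

The condition $w(\top)>0$ just says that no denominator vanishes. We omit the normalisation $w(\cL)=1$, as scaling does not change $\mu$. The judgements of an expert are given by a function $h:\FF\times\FF\to[0,1]$.

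\begin{definition}\label{def-ranking}
A matching measure $\mu$ is {\em ranking-preserving} for $h$ if for all filters
\begin{itemize}
\item[(R1)] $h(\cF_1,\cG)>h(\cF_2,\cG)$ implies $\mu(\cF_1,\cG)>\mu(\cF_2,\cG)$;
\item[(R2)] $h(\cF,\cG_1)>h(\cF,\cG_2)$ and $\cF\cap\cG_1=\cF\cap\cG_2$ imply $\mu(\cF,\cG_1)>\mu(\cF,\cG_2)$.
\end{itemize}
\end{definition}

\begin{definition}\label{def-plausible}
We call $h$ {\em plausible} if it satisfies the following constraints of \cite[Definition 4.2]{mprss} whenever all arguments of $h$ are filters.
\begin{itemize}
\item[(1)] $h(\cF,\cG)=1$ if $\cG\subseteq\cF$.
\item[(2)] $h(\cF,\cG)=h(\cF\cap\cG,\cG)$.
\item[(3)] $h(\cF,\cG)<h(\cF,\cG-\{C\})$ if $C\in\cG-\cF$.
\item[(4)] $h(\cF,\cG)\le h(\cF\cup\{C\},\cG\cup\{C\})$.
\item[(5)] For $C\in\cG-\cF_1-\cF_2$:
\[ h(\cF_1,\cG)<h(\cF_2,\cG)\;\Rightarrow\; h(\cF_1\cup\{C\},\cG)<h(\cF_2\cup\{C\},\cG). \]
\item[(6)] For $\cF\cap\cF_1\cap\cG=\cF\cap\cF_2\cap\cG$:
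\[ h(\cF_1,\cG)>h(\cF_2,\cG)\;\Leftrightarrow\; h(\cF,\cF_1\cap\cG)<h(\cF,\cF_2\cap\cG). \]
\item[(7)] For $\cF\cap\cG_1=\cF\cap\cG_2$ and $C\in\cG_1\cap\cG_2$:
\[ h(\cF,\cG_1)<h(\cF,\cG_2)\;\Rightarrow\; h(\cF\cup\{C\},\cG_1)<h(\cF\cup\{C\},\cG_2). \]
\item[(8)] For $\cG'\cap\cF_i=\cG\cap\cF_i$ ($i=1,2$):
\[ h(\cF_1,\cG)<h(\cF_2,\cG)\;\Rightarrow\; h(\cF_1,\cG')<h(\cF_2,\cG'). \]
\end{itemize}
\end{definition}

In these terms \cite[Theorem 4.5]{mprss} is the following assertion.

\begin{claim}
Every plausible $h$ has a ranking-preserving matching measure.
\end{claim}

\section{Plausible Matchings without Ranking-Preserving Measures}\label{sec:false}

In this section we refute the Existence Claim. We first show how to obtain plausible functions from suitable orderings of the filters, and then choose an ordering that no weights induce.

\subsection{Plausible Matchings from Scores}

\begin{definition}
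A {\em score} is a function $r:\FF\to\{0,1,2,\dots\}$ such that for all filters $\cA,\cB$
\begin{itemize}
\item[(a)] $\cA\subsetneq\cB$ implies $r(\cA)<r(\cB)$;
\item[(b)] $r(\cA)<r(\cB)$ implies $r(\cA\cup\{C\})<r(\cB\cup\{C\})$, whenever $C\notin\cA\cup\cB$ and both enlarged sets are filters.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem-score}
For every score $r$ the function
\[ h_r(\cF,\cG)=1-2^{-r(\cF\cap\cG)}+2^{-r(\cG)} \]
is plausible, and $h_r(\cA,\cL)<h_r(\cB,\cL)$ holds iff $r(\cA)<r(\cB)$.
\end{lemma}

\begin{proof}
As $0\le r(\cF\cap\cG)\le r(\cG)$, the values lie in $[0,1]$. The formula shows that
\[ h_r(\cF_1,\cG)<h_r(\cF_2,\cG)\;\Leftrightarrow\; r(\cF_1\cap\cG)<r(\cF_2\cap\cG), \]
which contains the last assertion, and that for $\cF\cap\cG_1=\cF\cap\cG_2$
\[ h_r(\cF,\cG_1)<h_r(\cF,\cG_2)\;\Leftrightarrow\; r(\cG_1)>r(\cG_2). \]
Constraints (1) and (2) are immediate. Constraint (3) follows from the second equivalence and (a). Constraint (5) follows from the first equivalence and (b), applied to $\cF_1\cap\cG$ and $\cF_2\cap\cG$. Both sides of (6) are equivalent to $r(\cF_1\cap\cG)>r(\cF_2\cap\cG)$, both sides of (7) to $r(\cG_1)>r(\cG_2)$, and both sides of (8) to $r(\cF_1\cap\cG)<r(\cF_2\cap\cG)$.

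For (4) put $\cA=\cF\cap\cG$, so that $(\cF\cup\{C\})\cap(\cG\cup\{C\})=\cA\cup\{C\}$. If $C\in\cA$ or $\cA=\cG$, the two sides of (4) are equal. Otherwise $r(\cG)$ and $r(\cA\cup\{C\})$ are both at least $r(\cA)+1$, and hence
\[ h_r(\cF,\cG)\le 1-2^{-r(\cA)-1}\le 1-2^{-r(\cA\cup\{C\})}<h_r(\cF\cup\{C\},\cG\cup\{C\}). \qedhere \]
\end{proof}

\subsection{The Counterexample}

\begin{theorem}\label{thm-false}
Let the finite lattice $\cL$ contain concepts $a_1>a_2$ and $b_1>b_2$ such that each $a_i$ is incomparable with each $b_j$. Then there is a plausible $h$ for which no matching measure satisfies {\rm(R1)}. In particular, the Existence Claim fails on $\cL$.
\end{theorem}

\begin{proof}
Concepts between $a_2$ and $a_1$ are also incomparable with $b_1$ and $b_2$. We may therefore assume that nothing lies strictly between $a_2$ and $a_1$, and then likewise for $b_2$ and $b_1$. Let $Q=\{a_1,a_2,b_1,b_2\}$. Every filter $\cF$ meets $Q$ in a set $\{a_1,\dots,a_i,b_1,\dots,b_j\}$ with $0\le i,j\le2$. Put
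\[ r(\cF)=9\,|\cF-Q|+\rho_{ij},\qquad
\begin{array}{c|ccc}
\rho_{ij} & j=0 & j=1 & j=2\\ \hline
i=0 & 0 & 2 & 4\\
i=1 & 1 & 3 & 7\\
i=2 & 5 & 6 & 8
\end{array} \]
Thus $r$ compares filters first by $|\cF-Q|$ and then by $\rho$. The rows and columns of the table increase strictly, which gives (a).

Condition (b) is clear if $C\notin Q$ or $|\cA-Q|\ne|\cB-Q|$. In the remaining case only $\rho$ matters. If $C=a_i$, then $\cA$ and $\cB$ both belong to row $i-1$, and adding $C$ moves both to row $i$ without changing their columns. This preserves their order. For $C=b_j$ exchange rows and columns. So $r$ is a score, and $h=h_r$ is plausible by Lemma \ref{lem-score}.

Let $K$ consist of the concepts outside $Q$ that lie above some member of $Q$. It contains $\top$, and it is upward closed, because no concept outside $Q$ lies between two members of $Q$. Hence all sets $\cF_{ij}=K\cup\{a_1,\dots,a_i,b_1,\dots,b_j\}$ are filters. The table gives
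\[ r(\cF_{10})<r(\cF_{01}),\qquad r(\cF_{21})<r(\cF_{12}),\qquad r(\cF_{02})<r(\cF_{20}). \]
Thus (R1) with $\cG=\cL$ requires
\[ w(a_1)<w(b_1),\qquad w(a_2)<w(b_2),\qquad w(b_1)+w(b_2)<w(a_1)+w(a_2), \]
which is impossible.
\end{proof}

\begin{example}\label{ex-six}
The smallest such lattice consists of the chains $\top>a_1>a_2>\bot$ and $\top>b_1>b_2>\bot$. Its ten filters are the $\cF_{ij}$, with scores $\rho_{ij}$, and $\cL$, with score $9$. Reading $a_1,a_2,b_1,b_2$ as programming, Java, Romance language and Italian, the skills used in \cite[Example 4.1]{mprss}, we obtain the expert of the introduction.
\end{example}

\subsection{Orders on Formal Sums}

The argument in \cite{mprss} associates a variable with each concept other than $\top$ and $\bot$, and with each filter the sum of its variables. Call a strict partial order $\prec$ on all sums of distinct variables {\em stable} if it extends proper inclusion and is preserved when a new variable is added to both sides. The proof of \cite[Lemma 4.2]{mprss} is meant to place the rankings of $h$ in a stable order, and \cite[Lemma 4.4]{mprss} asserts that every stable order is realised by positive numbers. Both steps fail.

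\begin{example}
Suppose a stable order contained the three rankings used in Example \ref{ex-six}. From $a_1\prec b_1$ we get $b_1+b_2\prec a_1+a_2\prec b_1+a_2$. Adding $a_1$ to the outer terms gives $a_1+b_1+b_2\prec a_1+a_2+b_1$, whereas $\cF_{21}$ is ranked below $\cF_{12}$.
\end{example}

\begin{example}
The second step is contradicted by the example of Kraft, Pratt and Seidenberg \cite{kps}, which can be checked as follows. Give $x_1,\dots,x_5$ the values $1,2,5,6,10$. If two different sums have the same value, the coefficients $e_i\in\{0,\pm1\}$ of their difference satisfy
\[ (e_1+2e_2+e_4)+5(e_3+e_4+2e_5)=0. \]
Both brackets must vanish, and $e_4\ne0$. So at most two sums share a value, and after removing common variables there are just four ties. Order the sums by value and resolve the ties by
\begin{align*}
x_1+x_3&\prec x_4, & x_1+x_4&\prec x_2+x_3,\\
x_3+x_4&\prec x_1+x_5, & x_2+x_5&\prec x_1+x_3+x_4.
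\end{align*}
This linear order is stable, as the values are positive and each comparison depends only on the difference of the two sums. It is not realisable, since the four left-hand sides and the four right-hand sides have the same total.
\end{example}

\section{Existence of Ranking-Preserving Matching Measures}\label{sec:correct}

We now determine exactly which plausible functions $h$ have a ranking-preserving measure. Throughout this section we write $s(\cA)=h(\cA,\cL)$ for the assessment of $\cA$ when all concepts are requested.

\subsection{Reduction to a Single Ranking}

\begin{lemma}\label{lem-reduce}
Let $h$ be plausible. Then $\cA\subsetneq\cB$ implies $s(\cA)<s(\cB)$. Moreover, the matching measure defined by $w$ is ranking-preserving for $h$ iff
\begin{equation}\tag{$*$}\label{eq-star}
s(\cA)<s(\cB)\;\Rightarrow\; w(\cA)<w(\cB)\qquad\text{for all }\cA,\cB\in\FF.
\end{equation}
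\end{lemma}

\begin{proof}
Constraint (6) with $\cG=\cL$ says that for $\cF\cap\cG_1=\cF\cap\cG_2$
\begin{equation}\tag{I}\label{eq-one}
h(\cF,\cG_1)>h(\cF,\cG_2)\;\Leftrightarrow\; s(\cG_1)<s(\cG_2).
\end{equation}
Constraint (6) with $\cF=\{\top\}$, followed by \eqref{eq-one}, gives
\begin{equation}\tag{II}\label{eq-two}
h(\cF_1,\cG)>h(\cF_2,\cG)\;\Leftrightarrow\; s(\cF_1\cap\cG)>s(\cF_2\cap\cG).
\end{equation}
The two fractions in (R1) have the same denominator, and those in (R2) have the same positive numerator. So \eqref{eq-star} implies (R1) by \eqref{eq-two} and (R2) by \eqref{eq-one}. Conversely, \eqref{eq-star} is the case $\cG=\cL$ of (R1).

If $\cA\subsetneq\cB$, let $C$ be minimal in $\cB-\cA$. Then $\cB-\{C\}$ is a filter containing $\cA$, and (3) and \eqref{eq-one} with $\cF=\{\top\}$ give $s(\cB-\{C\})<s(\cB)$. Repeating this step yields $s(\cA)<s(\cB)$.
\end{proof}

\subsection{The Cancellation Constraint}

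Let $\chi_S\in\mathbb{R}^{\cL}$ denote the indicator vector of $S\subseteq\cL$.

\begin{definition}
A {\em trade of length $k\ge1$} is a sequence $(\cA_1,\cB_1),\dots,(\cA_k,\cB_k)$ of pairs of filters, not necessarily distinct, with $\sum_i\chi_{\cA_i}=\sum_i\chi_{\cB_i}$. It is {\em improving} if $s(\cA_i)<s(\cB_i)$ for all $i$. The function $h$ satisfies the {\em cancellation constraint} if it has no improving trade.
\end{definition}

Informally, a group of applicants cannot all become better merely by redistributing their skills among themselves. The three rankings in the proof of Theorem \ref{thm-false} form an improving trade of length three.

\begin{theorem}\label{thm-correct}
A plausible function $h$ on a finite lattice has a ranking-preserving matching measure iff it satisfies the cancellation constraint. In this case all weights can be chosen positive.
\end{theorem}

\begin{proof}
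Every trade satisfies $\sum_i w(\cA_i)=\sum_i w(\cB_i)$, so \eqref{eq-star} excludes improving trades.

Conversely, assume that there is no improving trade. The case $|\cL|=1$ is trivial. Otherwise the finite set
\[ D=\{\chi_{\cB}-\chi_{\cA}\mid \cA,\cB\in\FF,\ s(\cA)<s(\cB)\} \]
is non-empty by Lemma \ref{lem-reduce}. Suppose that $0$ is a convex combination of vectors in $D$, and take one with as few vectors as possible. These are affinely independent, as otherwise subtracting a multiple of an affine dependence would remove one of them. So the coefficients are the unique solution of a linear system with integer entries, and hence rational. Clearing denominators produces an improving trade, a contradiction.

Therefore the point $p$ of the convex hull of $D$ nearest to the origin is non-zero. For $d\in D$ and $0<\lambda\le1$ we have $\|p+\lambda(d-p)\|^2\ge\|p\|^2$. Expanding, dividing by $\lambda$ and letting $\lambda\to0$ gives
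\[ p\cdot d\ge\|p\|^2>0. \]
Put $w(\top)=1$ and $w(C)=p_C$ for $C\ne\top$. As every filter contains $\top$, we have $w(\cB)-w(\cA)=p\cdot(\chi_{\cB}-\chi_{\cA})$, so \eqref{eq-star} holds. For $C\ne\top$ apply Lemma \ref{lem-reduce} and \eqref{eq-star} to the filters $\{X\mid X>C\}\subsetneq\{X\mid X\ge C\}$ to obtain $w(C)>0$. Thus $w$ defines a matching measure, which is ranking-preserving by Lemma \ref{lem-reduce}.
\end{proof}

Note that of the eight constraints only (3) and (6) were used. Note also that the cancellation constraint is needed only to make the weights additive. By \eqref{eq-one} and \eqref{eq-two}, the quotient $v(\cF\cap\cG)/v(\cG)$ formed with the strictly monotone function $v=1+s$ satisfies (R1) and (R2) for every plausible $h$.

\subsection{Small Lattices}

The next result shows that Example \ref{ex-six} has the least possible number of concepts.

\begin{theorem}\label{thm-small}
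The Existence Claim holds on every lattice with at most five elements.
\end{theorem}

\begin{proof}
We look for positive weights satisfying \eqref{eq-star}. Both $s$ and $w$ increase strictly with inclusion, so only incomparable filters $\cA,\cB$ matter. These contain $\top$ but not $\bot$, and each concept in $\cA-\cB$ is incomparable with each concept in $\cB-\cA$. We denote such filters by listing their members in $P=\cL-\{\top,\bot\}$, where $|P|\le3$. Weights that are not specified are set to $1$.

\smallskip\noindent
\textsc{Case 1.} $P$ has at most one incomparable pair. If it has none, there is nothing to do. If the pair is $x,y$, every other concept lies above both or below both. So there is just one incomparable pair of filters, and it suffices to give $x,y$ the weights $1,2$ in a suitable order.

\smallskip\noindent
\textsc{Case 2.} $P=\{x,y,z\}$, and $y>z$ is the only strict relation. We have to compare $x$ with $y$, $xy$ with $yz$, and $x$ with $yz$. Let $w(x)=3$. If $s(x)\ge s(yz)$, then $s(x)>s(y)$ and $s(xy)>s(yz)$, so $w(y)=w(z)=1$ works. Otherwise choose $w(y)\in\{2,4\}$ according to the first comparison and $w(z)\in\{2,4\}$ according to the second. Then $w(x)<w(y)+w(z)$, as the third requires.

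\smallskip\noindent
\textsc{Case 3.} $P=\{x,y,z\}$ is an antichain. Choose the names so that $s(xy)\le s(xz)\le s(yz)$. Constraint (5) forces $s(x)\le s(y)\le s(z)$. As also $s(y)<s(xy)$ and $s(z)<s(xz)$, the function $s$ is non-decreasing along one of the lists
\[ x,\ y,\ z,\ xy,\ xz,\ yz \qquad\text{and}\qquad x,\ y,\ xy,\ z,\ xz,\ yz. \]
Give $x,y,z$ the weights $2,3,4$ for the first list and $2,3,6$ for the second.
\end{proof}

\subsection{Trades of Unbounded Length}

One might hope to repair the Existence Claim by excluding only short improving trades. No bound that is independent of the lattice achieves this.

\begin{theorem}\label{thm-long}
For every $n\ge3$ there is a plausible function on a lattice with $2n$ elements that has an improving trade of length $n$, but no shorter one.
\end{theorem}

\begin{proof}
Let $\cL$ consist of $\top$, $\bot$ and two mutually incomparable chains $a_1>\dots>a_{n-1}$ and $b_1>\dots>b_{n-1}$. Its filters are $\cL$ and the sets $\cF_{ij}=\{\top,a_1,\dots,a_i,b_1,\dots,b_j\}$ with $0\le i,j<n$, whose indices we read modulo $n$. The weights $t(\top)=4$, $t(\bot)=2$ and $t(a_i)=t(b_i)=2^i$ give $t(\cF_{ij})=2^{i+1}+2^{j+1}$ for $0\le i,j<n$. So two different filters have the same weight only if they are of the form $\cF_{ij}$ and $\cF_{ji}$.

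Let $r=t+1$ on the $n$ filters $\cF_{i,i+1}$, and $r=t$ on all others. Condition (a) holds, as all weights are at least $2$. Two filters that can both be enlarged by the same new concept are nested, so (b) follows from (a). By Lemma \ref{lem-score} the function $h_r$ is plausible. As $n\ge3$, we have $r(\cF_{i+1,i})<r(\cF_{i,i+1})$ for all $i$. The $n$ pairs $(\cF_{i+1,i},\cF_{i,i+1})$ form an improving trade, because on either side each first index and each second index occurs once.

Now consider any improving trade. Each of its pairs $(\cA,\cB)$ satisfies $t(\cA)\le t(\cB)$, and the totals agree, so equality holds throughout. Hence the trade consists of pairs $(\cF_{i+1,i},\cF_{i,i+1})$, say with multiplicities $m_i$. The numbers of occurrences of $\top,a_1,\dots,a_{n-1}$ on one side determine how many of its filters have first index $i$. Comparing the two sides gives $m_{i-1}=m_i$ for all $i$, so the length is a multiple of $n$.
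\end{proof}

\section{Conclusions}\label{sec:end}

The eight plausibility constraints ensure that all relevant rankings of an expert stem from one monotone ordering of the filters. They do not ensure that this ordering is additive, and the main theorem of \cite{mprss} already fails on a lattice with six concepts. Adding the cancellation constraint gives an exact criterion with a short proof. In practice, a procedure that learns weights from an expert has to test the linear system \eqref{eq-star} for solvability. If the test fails for a plausible expert, an improving trade exhibits judgements that cannot all be kept.

We have not classified the finite lattices on which plausibility alone suffices. They include all lattices with at most five elements, and none that contains two mutually incomparable two-element chains. A complete description is left open.

\begin{thebibliography}{10}

\bibitem{mprss}
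J.~Martinez Gil, A.~L. Paoletti, G.~R\'acz, A.~Sali, K.-D. Schewe, Accurate and efficient profile matching in knowledge bases, arXiv:1706.06944 (2017). Journal version: Data \& Knowledge Engineering 117 (2018) 195--215.

\bibitem{rss}
G.~R\'acz, A.~Sali, K.-D. Schewe, Refined fuzzy profile matching, Acta Cybernetica 26 (2023) 243--266.

\bibitem{kps}
C.~H. Kraft, J.~W. Pratt, A.~Seidenberg, Intuitive probability on finite sets, Annals of Mathematical Statistics 30 (1959) 408--419.

\bibitem{scott}
D.~Scott, Measurement structures and linear inequalities, Journal of Mathematical Psychology 1 (1964) 233--247.

\bibitem{gordan}
P.~Gordan, Ueber die Aufl\"osung linearer Gleichungen mit reellen Coefficienten, Mathematische Annalen 6 (1873) 23--28.

\bibitem{css}
I.~Chevyrev, D.~Searles, A.~Slinko, On the number of facets of polytopes representing comparative probability orders, arXiv:1103.3938 (2011).

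\bibitem{lt}
R.~D. Luce, J.~W. Tukey, Simultaneous conjoint measurement: A new type of fundamental measurement, Journal of Mathematical Psychology 1 (1964) 1--27.

\bibitem{klst}
D.~H. Krantz, R.~D. Luce, P.~Suppes, A.~Tversky, Foundations of Measurement, Vol.~I, Academic Press, 1971.

\bibitem{fishburn}
P.~C. Fishburn, Preference structures and their numerical representations, Theoretical Computer Science 217 (1999) 359--383.

\bibitem{ng}
C.~T. Ng, A basic set of cancellation violating sequences for finite two-dimensional non-additive measurement, Annales Mathematicae Silesianae.

\end{thebibliography}

\end{document}
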